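# The Round Complexity of Distributed Multi-Task Relationship Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task relationship learning fits $m$ predictors jointly with a covariance matrix that describes how the tasks are related. When each task keeps its data on its own machine, the main cost is the number of communication rounds. In this paper, we determine that cost. When the covariance is learned, the best approximation ratio after $T$ rounds is $1+\Theta(m/(T+1)^2)$. Thus $\Theta(\sqrt{m/\epsilon})$ rounds are necessary and sufficient for relative error $\epsilon$, uniformly over nonnegative convex losses and regularization parameters. When the covariance $\Sigma$ is given, we find the best ratio exactly, for every $\Sigma$ and every $T$. It equals
$$\coth^2\Big((T+1)\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big),$$
where $\kappa$ is the condition number of $\Sigma$ after optimal diagonal scaling. Both lower bounds hold already for least squares. They apply to all randomized protocols with unlimited local computation and messages of $o(d^2)$ bits, where $d$ is the feature dimension.

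## 1 Introduction

In many applications, related learning tasks belong to different users or organizations, and their data cannot be pooled. Multi-task relationship learning (Zhang and Yeung, 2010) suits this setting because it infers the relationships from the data. Liu, Pan and Ho (2017) gave a parameter-server method for it, called DMTRL. The method alternates between a distributed update of the predictors and a central update of the task covariance.

Their analysis bounds the number of rounds in one update of the predictors, with the covariance fixed. It leaves two questions open.

The first is the cost of the whole problem. Their bounds grow like $1/\lambda$ for regularization parameter $\lambda$, and they do not cover the alternation. In fact, the unperturbed alternation need not reach the optimum (Section 6.3).

The second is how task relationships affect communication. Their bounds worsen as correlations grow, but an upper bound for one algorithm cannot show which relationships are intrinsically expensive.

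We answer both questions. Our contributions are as follows.

- **Learned covariance.** Relative error $\epsilon$ takes $\Theta(\sqrt{m/\epsilon})$ rounds. The upper bound involves no smoothness constant, Lipschitz constant, sample size or $\lambda$. The lower bound shows that even a constant-factor approximation needs $\Omega(\sqrt m)$ rounds, although every worker talks to the server in every round.
- **Given covariance.** We compute the optimal approximation ratio exactly for every covariance matrix and every number of rounds. For losses of prescribed smoothness, we determine the round complexity up to one round.
- **Unrestricted protocols.** We prove the lower bounds without assuming that messages are gradients or that iterates lie in a linear span. The main tool is a round lower bound for many workers with correlated inputs.

## 2 Related Work

**Distributed multi-task learning.** Smith et al. (2017) give a primal-dual method that tolerates stragglers. Wang, Kolar and Srebro (2016) study trace-norm regularization. Their accelerated method takes $O(\sqrt{mHA^2/\epsilon})$ rounds for additive error $\epsilon$, with $H$-smooth losses and predictors of norm at most $A$. Wang et al. (2018) give accelerated methods for a fixed graph regularizer. These are all upper bounds. The closest lower bound is that of Hanzely et al. (2020). It gives the optimal order of rounds for the regularizer that penalizes distance to the mean, under a span assumption.

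**Lower bounds for distributed optimization.** Arjevani and Shamir (2015) prove multi-round bounds under a structural assumption and a one-round bound without it. They ask for assumption-free multi-round bounds. Span assumptions remain in use (Luo, Rodomanov and Stich, 2026). Unconditional results are known for other questions, including total bit complexity (Vempala, Wang and Woodruff, 2020) and rounds for low-dimensional linear programming (Assadi, Karpov and Zhang, 2019). Our hard instances descend from the classical chain quadratics (Nesterov, 2004). Our induction over rounds is modeled on pointer chasing (Nisan and Wigderson, 1993), and Lemma 9 is a Gaussian relative of the sampling theorem of Klartag and Regev (2011).

**Splitting and acceleration.** Algorithm 1 is Peaceman–Rachford splitting (Lions and Mercier, 1979) with averaging. Giselsson and Boyd (2017) prove its contraction factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, show that the factor is tight for that method, and propose optimizing a diagonal metric. Such metrics can be computed efficiently (Qu et al., 2022). What is new here is the exact finite-round ratio and its optimality among all protocols for each matrix. Theorem 4(b) specializes a standard ergodic argument (Davis and Yin, 2016). Algorithm 2 combines Nesterov's gradient mapping for maxima of smooth functions (2004, Section 2.3) with his excessive gap technique (2005).

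**Notation.** The columns of a matrix $W$ are $w_1,\dots,w_m$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the trace norm and $\|\cdot\|_{\rm op}$ for the operator norm. We set $\operatorname{prox}_f(z)=\arg\min_w\{f(w)+\frac12\|w-z\|^2\}$. Throughout, $N=T+1$.

## 3 Problem Statement

There are $m\ge2$ workers. Worker $i$ holds a closed proper convex loss $f_i:\mathbb R^d\to[0,\infty]$, such as an empirical hinge, logistic or squared loss. With $F(W)=\sum_if_i(w_i)$, the goal is to minimize
$$P(W)=F(W)+\lambda\,r(W),\qquad W\in\mathbb R^{d\times m}.$$
We denote the minimum by $P^\star$. For a given covariance $\Sigma\succ0$, the regularizer is
$$r_\Sigma(W)=\tfrac12\operatorname{tr}(W\Sigma^{-1}W^T).$$
Relationship learning also minimizes over $\Sigma$ with $\operatorname{tr}\Sigma=1$. As is well known (Argyriou, Evgeniou and Pontil, 2008; Zhang and Yeung, 2010), this gives
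$$r_*(W)=\inf_{\Sigma\succ0,\ \operatorname{tr}\Sigma=1}r_\Sigma(W)=\tfrac12\|W\|_*^2 .$$
The learned covariance is then $(W^TW)^{1/2}/\|W\|_*$.

In one round, all workers simultaneously send messages to the server, and the server replies. After $T$ rounds, worker $i$ outputs $\hat w_i$. Local computation and shared randomness are unlimited. The server may forward every message to every worker.

**Definition 1** (Optimal ratio). Fix $m,T,\lambda$ and $r$. The optimal ratio is the infimum of the numbers $R$ with the following property. For every $M>1$ there are $T$-round protocols, one for each $d$, whose worker messages have $o(d^2)$ bits, such that
$$\Pr\big[P(\hat W)\le R\,P^\star\big]\ge\tfrac12$$
on every instance with $1/M\le P^\star\le M$. We write $R_T^*$ for the optimal ratio when $r=r_*$, and $R_T(\Sigma)$ when $r=r_\Sigma$.

The parameter $M$ only fixes a numerical range, so that real numbers can be rounded. Some limit on message length is necessary, since $O(d^2)$ real numbers describe an entire least-squares loss.

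## 4 Optimal Ratios with Learned and Given Covariance

**Theorem 1.** For all $m\ge2$, $T\ge0$ and $\lambda>0$,
$$1+\frac{m-1}{4N^2}\ \le\ R_T^*\ \le\ \min\Big\{1+\frac{4m}{N^2},\ \Big(1+\frac{\sqrt m+1}{2N}\Big)^2\Big\}.$$
The lower bound holds for least-squares losses.

Hence the least $T$ with $R_T^*\le1+\epsilon$ lies between $\frac12\sqrt{(m-1)/\epsilon}-1$ and $2\sqrt{m/\epsilon}$. When $m/N^2\to\infty$, the leading constant is also determined: $R_T^*\sim m/(4N^2)$.

For a given covariance, define
$$\kappa(\Sigma)=\min\{\kappa:\ \Delta\preceq\Sigma\preceq\kappa\Delta\ \text{ for some diagonal }\Delta\succ0\},\qquad
\theta(\Sigma)=\log\frac{\sqrt{\kappa(\Sigma)}+1}{\sqrt{\kappa(\Sigma)}-1}.$$
The minimum exists by compactness. It is the least condition number of $D\Sigma D$ over positive diagonal matrices $D$. If $\Sigma$ is diagonal, then $\theta=\infty$ and no communication is needed. We omit this case from the proofs.

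**Theorem 2.** For every $\Sigma\succ0$, $T\ge0$ and $\lambda>0$,
$$R_T(\Sigma)=\coth^2\big((T+1)\,\theta(\Sigma)\big).$$
Suppose instead that each $f_i$ must have an $L_i$-Lipschitz gradient, and put $\Sigma'=\Sigma+\lambda\operatorname{diag}(1/L_i)$. For $T\ge1$, the optimal ratio then lies between $\coth^2((T+1)\theta(\Sigma'))$ and $\coth^2(T\theta(\Sigma'))$. Both lower bounds hold for least-squares losses.

Thus the least $T$ with $R_T(\Sigma)\le1+\epsilon$ is exactly $\lceil\operatorname{arsinh}(\epsilon^{-1/2})/\theta(\Sigma)\rceil-1$.

Dividing $P$ by $\lambda$ does not change ratios, so from now on $\lambda=1$.

## 5 The Proposed Methodology

### 5.1 Averaged Reflections

The first protocol exchanges one vector per worker in each direction per round.

> **Algorithm 1.** Input: a step $\gamma>0$ and weights $p_0,\dots,p_T\ge0$ with sum one.
> 1. Set $Z_0=0$.
> 2. For $k=0,\dots,T$:
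>    - The workers compute their columns of $W_k=\operatorname{prox}_{\gamma F}(Z_k)$ and $Y_k=2W_k-Z_k$.
>    - If $k<T$, they send $Y_k$ and receive their columns of $Z_{k+1}=2\operatorname{prox}_{\gamma r}(Y_k)-Y_k$.
> 3. Output $\bar W=\sum_kp_kW_k$.

For a given covariance, we first rescale the tasks. Replacing $W$ by $WD$ preserves the class of losses and replaces $\Sigma$ by $D\Sigma D$. We may therefore assume that $\Sigma$ is *balanced*, meaning that its extreme eigenvalues are $\kappa(\Sigma)^{\pm1/2}$.

### 5.2 Accelerated Relationship Learning

The second protocol uses the dual of the joint problem,
$$\mathcal D(B)=\inf_{W,X}\big\{F(W)+r_*(X)+\langle B,W-X\rangle\big\}=-F^*(-B)-\tfrac12\|B\|_{\rm op}^2\ \le\ P^\star. \tag{1}$$
Given a dual point $Y$ and an $m\times m$ matrix $\Sigma$, define
$$X=Y\Sigma,\qquad W=\operatorname{prox}_F(X-Y),\qquad B=Y+W-X. \tag{2}$$
Then $-B\in\partial F(W)$. The server chooses $\Sigma$ after learning how the workers would respond to it.

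**Lemma 3.** For every $Y$ there is $\Sigma\succeq0$ with $\operatorname{tr}\Sigma=1$ for which (2) satisfies
$$\tfrac12\|B\|_{\rm op}^2+r_*(X)-\langle B,X\rangle\le\tfrac12\|B-Y\|^2. \tag{3}$$

Let $\beta_1=1$, and let $\beta_{k+1}\in(0,1)$ solve $\beta_{k+1}^2=(1-\beta_{k+1})\beta_k^2$.

> **Algorithm 2.**
> 1. Set $Y_1=\bar W_0=\bar X_0=0$.
> 2. For $k=1,\dots,T$:
>    - Worker $i$ describes the map $\sigma\mapsto\operatorname{prox}_{f_i}(Y_k\sigma-y_{k,i})$ on the unit ball of $\mathbb R^m$.
>    - The server finds $\Sigma_k$ as in Lemma 3 and forms $X_k,W_k,B_k$ by (2).
>    - It sets $\bar W_k=(1-\beta_k)\bar W_{k-1}+\beta_kW_k$, and likewise $\bar X_k$.
>    - It broadcasts $\Sigma_k$ and $Y_{k+1}=(1-\beta_{k+1})B_k+\beta_{k+1}(\bar W_k-\bar X_k)/\beta_k^2$.
> 3. Output $\bar W_T$.

For least squares, each worker's map is affine, so $m+1$ vectors describe it. For other losses, the worker sends the values of the map on a $\zeta$-net of the ball. This takes at most $(1+2/\zeta)^m$ vectors, a number that is exponential in $m$ but independent of $d$ and of the sample size. Appendix B.5 accounts for the net and for rounding.

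## 6 Convergence Analysis

Proofs not given in this section are in the Appendix.

### 6.1 Upper Bounds

**Theorem 4.** The output of Algorithm 1 satisfies
$$F(\bar W)+C^{-1}r(\bar W)\le F(U)+C\,r(U)\quad\text{for all }U,$$
and hence $P(\bar W)\le C^2P^\star$, in each of the following cases.

(a) $r=r_\Sigma$ with $\Sigma$ balanced, $\gamma=1$, $p_k\propto e^{2k\theta(\Sigma)}$, and $C=\coth(N\theta(\Sigma))$.

(b) $r=r_*$, $\gamma=m^{-1/2}$, $p_k=1/N$, and $C=1+(\sqrt m+1)/(2N)$.

**Theorem 5.** For $T\ge1$, Algorithm 2 satisfies $P(\bar W_T)\le(1+4m/N^2)\,\mathcal D(B_T)$.

The point $\bar W_1=\operatorname{prox}_F(0)$ needs no communication, so the ratio $1+4m/N^2$ is also attained when $T=0$. This gives the upper bounds in Theorem 1 and in the first part of Theorem 2.

For the smooth case, write
$$f_i(w)=\min_z\Big\{h_i(z)+\frac{L_i}2\|w-z\|^2\Big\},\qquad h_i=\Big(f_i^*-\frac{\|\cdot\|^2}{2L_i}\Big)^* .$$
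Each $h_i$ is closed, proper and convex, and $h_i\ge f_i\ge0$. Define
$$r^L(Z)=\min_W\Big\{r(W)+\sum_i\frac{L_i}2\|w_i-z_i\|^2\Big\}. \tag{4}$$
Then $r_\Sigma^L=r_{\Sigma'}$, and $P^\star$ is the minimum of $\sum_ih_i(z_i)+r_{\Sigma'}(Z)$. Run Algorithm 1 on this objective for $T-1$ rounds to obtain $Z$. Use the last round to form the minimizer $W$ in (4). Since $P(W)\le\sum_ih_i(z_i)+r_{\Sigma'}(Z)$, the smooth upper bound follows.

### 6.2 Lower Bounds

We first reduce lower bounds for arbitrary protocols to a finite-dimensional geometric problem.

**Definition 2** (Chain). A chain in $\mathbb R^{d_0}$ assigns to each worker $i$ a matrix $\alpha_{i,0}$ with one or two columns, a label vector $y_i$, and vectors $\alpha_{i,1},\dots,\alpha_{i,T+1}$. We call the second index the level. We require that

- the labels are not all zero;
- for each $i$, the columns of $\alpha_{i,0}$ together with $\alpha_{i,1},\dots,\alpha_{i,T+1}$ are orthonormal;
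- $\alpha_{i,t}^T\alpha_{j,s}=0$ whenever $|t-s|\ge2$.

The chain defines two sets of $d_0\times m$ matrices:
$$\mathcal K=\{Z:\ \alpha_{i,0}^Tz_i=y_i,\ \ \alpha_{i,t}^Tz_i=0\ \text{ for all }i\text{ and }1\le t\le T\},$$
$$\mathcal V=\{Z:\ \alpha_{i,T+1}^Tz_i=0\ \text{ for all }i\}.$$

The set $\mathcal K$ describes a perfect fit to the data. The subspace $\mathcal V$ expresses that level $T+1$ cannot be found in $T$ rounds.

**Theorem 6.** Let $r$ be $r_\Sigma$ or $r_*$. For every chain and all $L_i>0$, the optimal ratio for least-squares losses with $L_i$-Lipschitz gradients is at least
$$\frac{\min_{\mathcal K\cap\mathcal V}r^L}{\min_{\mathcal K}r^L}.$$

Both of our chains come from one construction. Let $Q_+,Q_-\succeq0$ be $m\times m$ matrices with trace one and the same diagonal. Put
$$A_+=\begin{pmatrix}Q_+^{1/2}\\0\end{pmatrix},\qquad A_-=\begin{pmatrix}0\\Q_-^{1/2}\end{pmatrix}.$$
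Take $N$ orthogonal copies of $\mathbb R^{2m}$, and let the superscript $(t)$ denote placement in copy $t\in\{0,\dots,T\}$. The $2N$ matrices $A_\pm^{(t)}$ are orthonormal in the Frobenius inner product.

**Lemma 7.** There is a chain in $\mathbb R^{2mN}$ with the following properties.

(i) For all $\phi_0,\dots,\phi_N$ with $\phi_0=1$, the set $\mathcal K$ contains
$$Z(\phi)=\frac1{\sqrt2}\sum_{t=0}^T\Big[(\phi_t+\phi_{t+1})A_+^{(t)}+(\phi_t-\phi_{t+1})A_-^{(t)}\Big].$$

(ii) For every $Z\in\mathcal K\cap\mathcal V$ there is $\phi$ with $\phi_0=1$ and $\phi_N=0$ such that $\langle Z,A_\pm^{(t)}\rangle=(\phi_t\pm\phi_{t+1})/\sqrt2$ for all $t$.

*Proof.* Let $U=(A_++A_-)/\sqrt2$ and $V=(A_+-A_-)/\sqrt2$. Because the diagonals agree, $u_i\perp v_i$ and $\|u_i\|=\|v_i\|$. Call this length $y_i$, so that $\sum_iy_i^2=1$. Write $u_i=y_i\hat u_i$ and $v_i=y_i\hat v_i$ with $\hat u_i,\hat v_i$ orthonormal, chosen arbitrarily if $y_i=0$. Set
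$$\alpha_{i,0}=\hat u_i^{(0)},\qquad\alpha_{i,t}=\frac{\hat u_i^{(t)}-\hat v_i^{(t-1)}}{\sqrt2}\quad(1\le t\le T),\qquad\alpha_{i,T+1}=\hat v_i^{(T)}.$$
This is a chain. Part (i) follows from $Z(\phi)=\sum_t(\phi_tU^{(t)}+\phi_{t+1}V^{(t)})$.

For (ii), multiply the constraints of worker $i$ by $y_i$ and sum over $i$. This gives $\langle Z,U^{(0)}\rangle=1$, $\langle Z,U^{(t)}\rangle=\langle Z,V^{(t-1)}\rangle$ for $1\le t\le T$, and $\langle Z,V^{(T)}\rangle=0$. Take $\phi_t=\langle Z,U^{(t)}\rangle$ for $t\le T$. ∎

*Proof of the lower bound in Theorem 1.* Let $\Pi=\mathbf 1\mathbf 1^T/m$, and apply Lemma 7 with
$$Q_+=\Pi,\qquad Q_-=\frac{I-\Pi}{m-1}.$$
Add a new coordinate vector $e$ to the space. Append it to every $\alpha_{i,0}$ with label $b/\sqrt m$, where $b>0$ is chosen below.

Take $\phi\equiv1$. The matrix $Z(\phi)+b\,e\mathbf 1^T/\sqrt m$ lies in $\mathcal K$ and has rank one. Its squared trace norm is therefore $2N+b^2$.

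On the other hand, the matrix
$$B=\frac{e\mathbf 1^T}{\sqrt m}+\sqrt{\frac{m-1}N}\,\sum_tA_-^{(t)}$$
satisfies $B^TB=\Pi+(I-\Pi)=I$. By Lemma 7(ii), every $Z\in\mathcal K\cap\mathcal V$ has
$$\|Z\|_*\ge\langle Z,B\rangle=b+c,\qquad c=\sqrt{\frac{m-1}{2N}}.$$
With $b=2N/c$, we get $(b+c)^2/(b^2+2N)=1+(m-1)/(4N^2)$.

Finally, take all $L_i=L$. From $\|Z\|_*\le\|W\|_*+\sqrt m\|Z-W\|$ and Cauchy–Schwarz,
$$r_*/(1+m/L)\le r_*^L\le r_*. \tag{5}$$
Apply Theorem 6 and let $L\to\infty$. ∎

*Proof of the lower bounds in Theorem 2.* Recall that $r_\Sigma^L=r_{\Sigma'}$. Rescaling columns changes only the labels of a chain. It therefore suffices to construct a chain for balanced $\Sigma'$. Write $\kappa=\kappa(\Sigma')$ and $\theta=\theta(\Sigma')$.

By Lemma 8, we can choose $Q_\pm$ supported on the eigenspaces of $\Sigma'$ for $\kappa^{\pm1/2}$. The matrices $A_\pm^{(t)}$ are then orthonormal eigenvectors of the map $Z\mapsto Z\Sigma'^{-1}$. Hence, for $Z$ and $\phi$ as in Lemma 7(ii),
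$$2r_{\Sigma'}(Z)\ge\mathcal E(\phi):=\frac12\sum_{t=0}^T\Big[\kappa^{-1/2}(\phi_t+\phi_{t+1})^2+\kappa^{1/2}(\phi_t-\phi_{t+1})^2\Big].$$
Moreover, $2r_{\Sigma'}(Z(\phi))=\mathcal E(\phi)$ for every $\phi$.

Since $\sqrt\kappa=\coth(\theta/2)$, the $t$-th term of $\mathcal E$ equals
$$(\phi_t^2+\phi_{t+1}^2)\coth\theta-\frac{2\phi_t\phi_{t+1}}{\sinh\theta}.$$
This is the minimum of $\int(\psi'^2+\psi^2)$ over functions on an interval of length $\theta$ with end values $\phi_t$ and $\phi_{t+1}$. Joining the $N$ intervals and setting $\phi_0=1$ gives
$$\min_{\phi_1,\dots,\phi_T}\mathcal E(\phi)=(1+\phi_N^2)\coth N\theta-\frac{2\phi_N}{\sinh N\theta}.$$
The right side is $\coth N\theta$ at $\phi_N=0$, and $\tanh N\theta$ at $\phi_N=1/\cosh N\theta$. Theorem 6 now gives the lower bound $\coth^2N\theta$.

For unrestricted losses, let all $L_i\to\infty$. Then $\Sigma\preceq\Sigma'\preceq(1+o(1))\Sigma$, so $\kappa(\Sigma')\to\kappa(\Sigma)$. ∎

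### 6.3 Effect of Task Relationships on the Number of Rounds

DMTRL sets its separability parameter to $\rho=\max_i\sum_j|\sigma_{ij}|/\sigma_{ii}$, a measure of total correlation. Theorem 2 shows that the intrinsic quantity is $\kappa(\Sigma)$. The two can disagree in either direction.

- **Weak correlations can be expensive.** Let $\Sigma=(1-c)I+c\mathbf 1\mathbf 1^T$. Averaging $\Delta$ over permutations shows that no rescaling improves its condition number. As $c\downarrow-1/(m-1)$, we have $\rho<2$ while $\kappa(\Sigma)\to\infty$.
- **Large total correlation can be cheap.** Let $\Sigma=I+H/(2\sqrt m)$, with $H$ a symmetric Hadamard matrix. Then $\rho=\Theta(\sqrt m)$ but $\kappa(\Sigma)\le3$, so $O(\log(1/\epsilon))$ rounds suffice.

The $\sqrt m$ barrier for a learned covariance needs many parties. For any split of the tasks into two groups,
$$r_*(W_1)+r_*(W_2)\le r_*([W_1\ W_2])\le2\big(r_*(W_1)+r_*(W_2)\big).$$
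So two groups that each pool their data achieve ratio $2$ without communicating. A reduction to two parties therefore cannot prove Theorem 1.

Finally, solving each fixed-covariance problem exactly does not make the alternation converge to the optimum. Take $d=1$, $f_1(w)=\frac12(w-1)^2$ and $f_2(w)=(w-1)^2$. Starting from $\Sigma=I/2$ gives $W=(\frac13,\frac12)$. The next covariance has rank one and confines all later iterates to multiples of this $W$. The optimum, however, is $(\frac12,\frac23)$. Argyriou et al. (2008) avoid such rank loss by perturbing the objective.

## 7 Conclusion and Future Work

We have shown that distributed multi-task relationship learning takes $\Theta(\sqrt{m/\epsilon})$ rounds, and we have found the exact optimal ratio for every given task covariance. The lower bounds concern worst-case data, with $d\to\infty$ while $m$ and $T$ are fixed.

Two questions remain. One is the exact value of $R_T^*$. The other concerns message size for non-quadratic losses. For these, Algorithm 1 needs $O(\sqrt m/\epsilon)$ rounds with one vector per message when $\epsilon\le1$, which is optimal for constant $\epsilon$. We do not know whether $O(\sqrt{m/\epsilon})$ rounds are possible with polynomially many vectors per message.

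# Appendix

## A Technical Lemmas

The first lemma is a form of the classical optimality condition for diagonal scaling (see Shapiro, 1982).

**Lemma 8.** Let $\Sigma$ be balanced with $\kappa=\kappa(\Sigma)>1$, and let $E_\pm$ be its eigenspaces for $\kappa^{\pm1/2}$. There are matrices $Q_\pm\succeq0$ with trace one, ranges in $E_\pm$, and equal diagonals.

*Proof.* The possible diagonals of $Q_+$ and of $Q_-$ form two compact convex sets. If they are disjoint, separation gives a diagonal matrix $H$ with
$$h_+:=\max_{x\in E_+,\,\|x\|=1}x^THx\ <\ \min_{x\in E_-,\,\|x\|=1}x^THx=:h_- .$$
By first-order perturbation theory, the extreme eigenvalues of $e^{sH}\Sigma e^{sH}$ are $\kappa^{\pm1/2}(1+2sh_\pm+o(s))$ as $s\downarrow0$. Their ratio is below $\kappa$ for small $s>0$, a contradiction. ∎

**Lemma 9.** Fix $\eta\in(0,1]$, $\delta>0$ and an integer $\ell\ge1$, and put $n=\lfloor\eta d\rfloor$. Let $X_1,\dots,X_\ell$ be standard Gaussian $d\times n$ matrices and $\xi_1,\dots,\xi_\ell$ uniform unit vectors in $\mathbb R^n$, all independent. There is $c>0$ such that, for all large $d$ and every Borel set $\mathcal G\subset(\mathbb R^d)^\ell$ of standard Gaussian measure at most $e^{-\delta d}$,
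$$\Pr_X\Big[\max_s\|X_s\|_{\rm op}\le3\sqrt d\ \text{ and }\ \Pr_\xi\big[(X_s\xi_s)_s\in\mathcal G\big]>e^{-cd}\Big]\le e^{-cd^2}.$$

*Proof.* Call the event $\mathcal B$. Let $\varrho=\min\{1/2,\sqrt{\delta/(20\ell)}\}$ and $k=\lfloor\varrho^2n/4\rfloor$. Draw independent copies $\xi^1,\dots,\xi^k$ of $\xi=(\xi_s)_s$. Call this sequence *spread* if every $\xi_s^j$ has a projection of length at most $\varrho$ on the span of $\xi_s^1,\dots,\xi_s^{j-1}$. Let $\mathcal A$ be the event that the sequence is spread, the norm bounds hold, and $(X_s\xi_s^j)_s\in\mathcal G$ for every $j$. We bound $\Pr[\mathcal A]$ in two ways.

The projection of a uniform unit vector on a subspace of dimension at most $k$ has mean length at most $\varrho/2$. By concentration on the sphere, the length exceeds $\varrho$ with probability at most $2e^{-c_0\varrho^2n}$, where $c_0>0$ is absolute. Take $c<\min\{c_0\varrho^2\eta,\delta/8\}$. For $X\in\mathcal B$ and large $d$, each successive copy meets both of its requirements with conditional probability at least $e^{-cd}/2$. Hence
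$$\Pr[\mathcal A]\ge\Pr[\mathcal B]\,(e^{-cd}/2)^k.$$

Now fix a spread sequence and reveal its images in the order of $j$. Given the earlier images, the vectors $X_s\xi_s^j$ are independent with laws $\mathcal N(\mu_s,v_sI)$, where $1-\varrho^2\le v_s\le1$. The means are determined by the earlier images, and the norm bounds imply $\|\mu_s\|\le3\varrho\sqrt d$. When this bound holds, the density of $\mathcal N(\mu_s,v_sI)$ relative to $\mathcal N(0,I)$ has second moment
$$\big(v_s(2-v_s)\big)^{-d/2}\exp\frac{\|\mu_s\|^2}{2-v_s}\le(1-\varrho^4)^{-d/2}e^{9\varrho^2d}\le e^{10\varrho^2d}.$$
By Cauchy–Schwarz, the conditional probability of landing in $\mathcal G$ is then at most $e^{-\delta d/2+5\ell\varrho^2d}\le e^{-\delta d/4}$. Thus $\Pr[\mathcal A]\le e^{-\delta dk/4}$.

Together, the two bounds give $\Pr[\mathcal B]\le(2e^{-\delta d/8})^k=e^{-\Omega(d^2)}$. Decreasing $c$ only shrinks $\mathcal B$, so the claim follows. ∎

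## B Technical Proofs

### B.1 Proof of Lemma 3

Let $\Sigma$ minimize the convex function
$$\Psi(\Sigma)=\min_W\Big\{F(W)+\tfrac12\|W-(Y\Sigma-Y)\|^2\Big\}+\tfrac12\operatorname{tr}(Y\Sigma Y^T)$$
over positive semidefinite matrices of trace one. The first term is the Moreau envelope of $F$ at $Y\Sigma-Y$, and the gradient of the envelope there is $-B$. By first-order optimality, $\Sigma$ maximizes
$$g(S)=\langle B,YS\rangle-\tfrac12\operatorname{tr}(YSY^T)$$
over the same set. For every $S$ in this set,
$$\tfrac12\operatorname{tr}(BSB^T)=g(S)+\tfrac12\operatorname{tr}\big((B-Y)S(B-Y)^T\big)\le g(\Sigma)+\tfrac12\|B-Y\|^2 .$$
The maximum of the left side is $\frac12\|B\|_{\rm op}^2$. Also $\|X\|_*\le\|Y\Sigma^{1/2}\|\,\|\Sigma^{1/2}\|=\|Y\Sigma^{1/2}\|$, so $g(\Sigma)\le\langle B,X\rangle-r_*(X)$. ∎

### B.2 Proof of Theorem 4

Put $G_k=(Z_k-W_k)/\gamma\in\partial F(W_k)$, so that $Z_k=W_k+\gamma G_k$ and $Y_k=W_k-\gamma G_k$. Bars denote averages with weights $p_k$.

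**(a)** Write $\theta=\theta(\Sigma)$, $q=e^{-\theta}$, $b=1-q^{2N}$ and $J=\sum_kp_k\langle G_k,W_k\rangle$. By convexity,
$$F(\bar W)-F(U)\le J-\langle\bar G,U\rangle\quad\text{for all }U. \tag{6}$$
Taking $U=\bar W$ shows that $\langle\bar G,\bar W\rangle\le J$.

The server's update is $Z_{k+1}=Y_k(\Sigma-I)(\Sigma+I)^{-1}$. Consider the component of one row along an eigenvector of $\Sigma$ with eigenvalue $\sigma$. The corresponding scalars obey $z_0=0$ and $z_{k+1}=sy_k$, where $s=(\sigma-1)/(\sigma+1)\in[-q,q]$.

Set $p_N=0$ and $c_k=p_k-s^2p_{k+1}\ge0$. Then
$$4\sum_kp_kg_kw_k=\sum_kp_k(z_k^2-y_k^2)=-\sum_kc_ky_k^2,\qquad\sum_kc_ky_k=\bar y-s\bar z=(1-s)\bar w-(1+s)\bar g .$$
Since $p_0=(1-q^2)q^{2N-2}/b$ and $s^2\le q^2$, we also have
$$\sum_kc_k=1-s^2+s^2p_0\le\frac{1-s^2}b .$$
Cauchy–Schwarz now gives
$$\sum_kp_kg_kw_k\le-\frac b4\cdot\frac{\big((1-s)\bar w-(1+s)\bar g\big)^2}{1-s^2}=-\frac b4\Big(\frac{\bar w^2}\sigma+\sigma\bar g^2-2\bar w\bar g\Big).$$
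Sum over all components, and write $K=\frac12\operatorname{tr}(\bar G\Sigma\bar G^T)$. We obtain
$$J\le-\frac b2\big(r(\bar W)+K-\langle\bar G,\bar W\rangle\big)\le-\frac b2\big(r(\bar W)+K-J\big).$$
As $b/(2-b)=\tanh N\theta=1/C$, this means $J\le-(r(\bar W)+K)/C$. Substitute this into (6), and use $-\langle\bar G,U\rangle\le K/C+C\,r(U)$.

**(b)** Let $X_k=\operatorname{prox}_{\gamma r}(Y_k)$ and $H_k=(Y_k-X_k)/\gamma\in\partial r(X_k)$. Then $Z_{k+1}=X_k-\gamma H_k$, which we take as the definition of $Z_{T+1}$. For all $U$ and $B$,
$$\begin{aligned}
\frac{\|Z_k-U+\gamma B\|^2-\|Z_{k+1}-U+\gamma B\|^2}{4\gamma}
&=\langle W_k-U,G_k+B\rangle+\langle X_k-U,H_k-B\rangle\\
&\ge F(W_k)+r(X_k)+\langle B,W_k-X_k\rangle-P(U)\\
&\ge F(W_k)+\langle B,W_k\rangle-\tfrac12\|B\|_{\rm op}^2-P(U).
\end{aligned}$$
Averaging over $k$ yields
$$F(\bar W)+\langle B,\bar W\rangle-\tfrac12\|B\|_{\rm op}^2\le P(U)+\frac{\|U-\gamma B\|^2}{4\gamma N}.$$
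With $\gamma=m^{-1/2}$,
$$\|U-\gamma B\|^2\le\|U\|_*^2+2\gamma\|U\|_*\|B\|_{\rm op}+\|B\|_{\rm op}^2\le(1+\gamma)\big(\|U\|_*^2+\|B\|_{\rm op}^2\big).$$
Therefore $F(\bar W)+\langle B,\bar W\rangle-\frac C2\|B\|_{\rm op}^2\le F(U)+C\,r(U)$. Maximize over $B$.

In both cases $F\ge0$ and $C\ge1$, so $P(\bar W)/C\le C\,P(U)$. ∎

### B.3 Proof of Theorem 5

Write $E_k=W_k-X_k=B_k-Y_k$ and $\Phi_k=F(W_k)+r_*(X_k)$. Put $\bar E_k=\bar W_k-\bar X_k$ and $\bar\Phi_k=F(\bar W_k)+r_*(\bar X_k)$. Since $-B_k\in\partial F(W_k)$, we have $-F^*(-B_k)=F(W_k)+\langle B_k,W_k\rangle$. Inequality (3) therefore gives
$$\mathcal D(B_k)\ge\Phi_k+\langle Y_k,E_k\rangle+\tfrac12\|E_k\|^2. \tag{7}$$

We prove by induction that
$$\bar\Phi_k+\frac{\|\bar E_k\|^2}{2\beta_k^2}\le\mathcal D(B_k). \tag{8}$$
For $k=1$ this is (7). For the step, abbreviate $\beta=\beta_{k+1}$, $E=E_{k+1}$ and $\Phi=\Phi_{k+1}$. By (1), $\Phi+\langle B_k,E\rangle\ge\mathcal D(B_k)$. Using (7), the definition of $Y_{k+1}$ and $\beta_k^{-2}=(1-\beta)/\beta^2$, we get
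$$\begin{aligned}
\mathcal D(B_{k+1})&\ge(1-\beta)\mathcal D(B_k)+\beta\Phi+\frac{1-\beta}\beta\langle\bar E_k,E\rangle+\frac12\|E\|^2\\
&\ge(1-\beta)\bar\Phi_k+\beta\Phi+\frac{\|(1-\beta)\bar E_k+\beta E\|^2}{2\beta^2}.
\end{aligned}$$
Convexity of $F$ and $r_*$ completes the induction.

Combining (8) with (5) for $L=\beta_k^{-2}$ gives $P(\bar W_k)\le(1+m\beta_k^2)\mathcal D(B_k)$. Finally,
$$\frac1{\beta_{k+1}}=\frac12+\sqrt{\frac14+\frac1{\beta_k^2}}\ge\frac12+\frac1{\beta_k},$$
so $\beta_T\le2/N$. ∎

### B.4 Proof of Theorem 6

All parameters other than $d$ are fixed, and "w.h.p." means with probability tending to one as $d\to\infty$. We construct random instances on which every sequence of deterministic protocols fails w.h.p. For a given message length, the convergence is then uniform over deterministic protocols. Conditioning on the random seed extends it to randomized protocols.

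Let $v_0=\min_{\mathcal K}r^L>0$ and $v_1=\min_{\mathcal K\cap\mathcal V}r^L$. On $\mathbb R^{d_0\times m}$, define
$$P^0(W)=r(W)+\sum_i\frac{L_i}2\Big(\|\alpha_{i,0}^Tw_i-y_i\|^2+\sum_{t=1}^T(\alpha_{i,t}^Tw_i)^2\Big).$$
By orthonormality, the expression in parentheses is $\|w_i-z_i\|^2$, where $Z$ is the projection of $W$ on $\mathcal K$. This projection maps $\mathcal V$ into $\mathcal V$. Hence $\min P^0=v_0$ and $\min_{\mathcal V}P^0\ge v_1$. Let $W^0$ minimize $P^0$.

**Step 1: The instance.** Fix $\nu>0$. Choose $\eta\in(0,1]$ with
$$(1+\sqrt{T\eta})^2<1+\nu,\qquad\eta T\sum_iL_i\|w_i^0\|^2<\nu,$$
and put $n=\lfloor\eta d\rfloor$. Let $\Gamma$ be a standard Gaussian $d\times d_0$ matrix, and set $a_{i,t}=\Gamma\alpha_{i,t}$. For $1\le t\le T$, independently draw a uniform unit vector $\xi_{i,t}\in\mathbb R^n$ and a standard Gaussian $d\times n$ matrix $G_{i,t}$. Define
$$X_{i,t}=a_{i,t}\xi_{i,t}^T+G_{i,t}(I-\xi_{i,t}\xi_{i,t}^T).$$
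Worker $i$ receives $X_i=[a_{i,0},X_{i,1},\dots,X_{i,T}]$ and has the least-squares loss
$$f_i(w)=\frac{L_i}{2(1+\nu)d}\Big(\|a_{i,0}^Tw-\sqrt d\,y_i\|^2+\sum_{t=1}^T\|X_{i,t}^Tw\|^2\Big).$$

The orthogonality conditions of a chain imply three facts.

1. For each $i$, the matrix $X_i$ is standard Gaussian and independent of $(\xi_{i,t})_t$. Also $a_{i,t}=X_{i,t}\xi_{i,t}$ for $1\le t\le T$.
2. The variables $a_{i,s},\xi_{i,s},X_{i,s}$ with $s>t$ are jointly independent of the collection formed by those with $s\le t$ and by all $a_{j,s}$ with $j\ne i$ and $s<t$.
3. Given $\Gamma$, the variables of different workers are independent, and the law of $X_j$ depends only on $a_{j,0},\dots,a_{j,T}$.

**Step 2: The objective values.** By the standard bound on Gaussian operator norms, $\|X_i\|_{\rm op}^2\le(1+\nu)d$ w.h.p. On this event, $\nabla f_i$ is $L_i$-Lipschitz.

We have $\Gamma^T\Gamma/d\to I$ in probability, and
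$$\|X_{i,t}^Tw\|^2=(a_{i,t}^Tw)^2+\|(I-\xi_{i,t}\xi_{i,t}^T)G_{i,t}^Tw\|^2 .$$
Dropping the last term shows that, w.h.p.,
$$P(W)\ge\frac{P^0(\Gamma^TW/\sqrt d)}{1+\nu}\quad\text{for all }W. \tag{9}$$
At $W=\Gamma W^0/\sqrt d$, the dropped term divided by $d$ converges in probability to $\eta\|w_i^0\|^2$. Thus, w.h.p.,
$$v_0/(1+\nu)\le P^\star\le v_0+\nu. \tag{10}$$

**Step 3: Simulating the other workers.** We may assume that all worker messages are public, since the server's replies are functions of them. Let $\tau_t$ be the actual transcript of the first $t$ rounds. There are $e^{o(d^2)}$ possible transcripts.

For a possible $t$-round transcript $\tau$, let $\tau|u$ denote its first $u$ rounds. Let $S_{j,\tau}$ be the set of inputs on which worker $j$, shown $\tau|u-1$, sends its round-$u$ message in $\tau$ for every $u\le t$. Then $\tau_t=\tau$ exactly when $X_j\in S_{j,\tau}$ for all $j$. With the convention $0/0=0$, define
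$$\pi^s_{j,\tau}=\Pr[X_j\in S_{j,\tau}\mid a_{j,0},\dots,a_{j,s}],\qquad q_{j,\tau}=\prod_{u=1}^t\frac{\pi^{u-1}_{j,\tau|u}}{\pi^{u-1}_{j,\tau|u-1}} .$$
For fixed $\tau$, the variable $q_{j,\tau}$ depends only on the $a_{j,s}$ with $s<t$. Its $u$-th factor involves round $u$ only through the message of worker $j$, and it sums to at most one over that message. Summing from the last round backwards gives
$$\sum_\tau\mathbf 1[X_i\in S_{i,\tau}]\prod_{j\ne i}q_{j,\tau}\le1. \tag{11}$$

For $1\le t\le T$, consider the following statement.

> $(H_t)$ For every $\delta>0$, w.h.p. $\pi^s_{j,\tau_t}\le e^{\delta d}\,\pi^{t-1}_{j,\tau_t}$ for all $j$ and all $t\le s\le T$.

**Claim.** Let $0\le t\le T$, and assume $(H_1),\dots,(H_t)$. Fix $i$ and $c>0$. For each $t$-round transcript $\tau$, let $\mathcal F_\tau$ be an event determined by $X_i$ and $(a_{i,s})_s$ such that
$$\Pr[\mathcal F_\tau\mid X_i,a_{i,0},\dots,a_{i,t}]\le e^{-cd}.$$
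Then $\Pr[\mathcal F_{\tau_t}]\to0$.

*Proof.* Applying $(H_t),\dots,(H_1)$ in turn shows that w.h.p. $\pi^T_{j,\tau_t}\le e^{t\delta d}q_{j,\tau_t}$ for all $j$. Restrict to this event, sum over $\tau$, and integrate out the other workers' inputs by Fact 3. This gives
$$\Pr[\mathcal F_{\tau_t}]\le o(1)+e^{mt\delta d}\sum_\tau\mathbb E\Big[\mathbf 1[\mathcal F_\tau]\,\mathbf 1[X_i\in S_{i,\tau}]\prod_{j\ne i}q_{j,\tau}\Big].$$
By Fact 2, the conditional probability in the hypothesis does not change if we also condition on all $a_{j,s}$ with $s<t$. The factors other than $\mathbf 1[\mathcal F_\tau]$ are then fixed. By (11), the sum is at most $e^{-cd}$. Choose $\delta$ with $mt\delta<c$. ∎

**Step 4: Induction over rounds.** Assume $(H_1),\dots,(H_t)$ for some $0\le t<T$. We prove $(H_{t+1})$.

Fix $i$ and $\delta$, and condition on $a_{i,0},\dots,a_{i,t}$. For each $(t+1)$-round transcript $\tau'$, the sequence $(\pi^s_{i,\tau'})_{s\ge t}$ is a nonnegative martingale. By the maximal inequality, the set
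$$\mathcal G_{\tau'}=\Big\{(a_{i,t+1},\dots,a_{i,T}):\ \max_{t<s\le T}\pi^s_{i,\tau'}>e^{\delta d}\pi^t_{i,\tau'}\Big\}$$
has Gaussian measure at most $e^{-\delta d}$.

Apply Lemma 9 to $X_{i,t+1},\dots,X_{i,T}$, which are independent of the conditioning. Their operator norms are at most $3\sqrt d$ w.h.p. A union bound over the $e^{o(d^2)}$ transcripts shows that, w.h.p., for all $\tau'$ at once,
$$\chi_{\tau'}:=\Pr\big[(a_{i,t+1},\dots,a_{i,T})\in\mathcal G_{\tau'}\mid X_i,a_{i,0},\dots,a_{i,t}\big]\le e^{-cd}.$$

The set $\mathcal G_{\tau'}$ depends on the last round of $\tau'$ only through the message of worker $i$. For a $t$-round transcript $\tau$, let $\tau'$ extend it by the message that worker $i$ would send next on input $X_i$, and by fixed messages for the other workers. Apply the Claim to
$$\mathcal F_\tau=\big\{(a_{i,t+1},\dots,a_{i,T})\in\mathcal G_{\tau'}\ \text{ and }\ \chi_{\tau'}\le e^{-cd}\big\}.$$
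It follows that w.h.p. $(a_{i,t+1},\dots,a_{i,T})\notin\mathcal G_{\tau_{t+1}}$. A union bound over $i$ gives $(H_{t+1})$.

**Step 5: The output.** For a fixed $T$-round transcript, $\hat w_i$ is a function of $X_i$. The vector $a_{i,T+1}$ is standard Gaussian and independent of $X_i,a_{i,0},\dots,a_{i,T}$. For fixed $\varrho>0$, the event
$$|a_{i,T+1}^T\hat w_i|>\varrho\sqrt d\,\|\hat w_i\|$$
therefore has conditional probability at most $2e^{-\varrho^2d/2}$. By the Claim with $t=T$, w.h.p. it occurs for no worker. So $W'=\Gamma^T\hat W/\sqrt d$ is within distance $\varrho\|\hat W\|$ of $\mathcal V$.

If $P(\hat W)\le v_1$, then $\|\hat W\|$ is bounded by a constant independent of $d$ and $\varrho$, and w.h.p. so is $\|W'\|$. The function $P^0$ is uniformly continuous on bounded sets, so for small $\varrho$ we get $P^0(W')\ge v_1-\nu$. By (9), in either case,
$$P(\hat W)\ge\frac{v_1-\nu}{1+\nu}\quad\text{w.h.p.}$$
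By (10), the instances lie w.h.p. in a fixed range $1/M\le P^\star\le M$, and the optimal ratio is at least $(v_1-\nu)/((1+\nu)(v_0+\nu))$. Let $\nu\to0$. ∎

### B.5 Finite Precision

It remains to check that the upper bounds hold in the model of Definition 1. Constants here may depend on $m,T,\Sigma,L_i$ and $M$, but not on $d$ or on the losses.

Let $W^\star$ minimize $P$. Since $F\ge0$,
$$\|\operatorname{prox}_{\gamma F}(0)\|^2\le2\gamma F(W^\star)+\|W^\star\|^2=O(1).$$
Proximal maps are nonexpansive, so all iterates have norm $O(1)$. Each transmitted vector can therefore be rounded to Euclidean error $\zeta$ with $O(d\log(d/\zeta))$ bits.

Each worker treats the rounded data it receives as its query. It computes the proximal points exactly and outputs an average of exact proximal points. Thus every subgradient inequality and every use of convexity of $F$ in B.2 and B.3 remains exact. Only the server's update equations acquire errors, of size $O(\zeta)$. They enter the proofs through quadratic expressions in bounded matrices, so the conclusions change by $O(\zeta)$. The same holds for the final round in the smooth case.

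When Algorithm 2 uses a net, the server considers all matrices $\Sigma$ whose columns lie in the net. It picks one that minimizes the violation of (3), computed from the reported values. Both sides of (3) are $O(1)$-Lipschitz on matrices with columns in the unit ball. By Lemma 3, the true violation at the chosen matrix is $O(\zeta)$. Section B.3 uses no property of $\Sigma$ beyond (2) and (3), so its conclusion also changes by $O(\zeta)$.

Since $P^\star\ge1/M$, each ratio increases by $O(\zeta)$. For fixed $\zeta$, messages have $O(d\log d)=o(d^2)$ bits. Letting $\zeta\to0$ completes the proofs of Theorems 1 and 2. ∎
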